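# Unsplittable Flow Beyond Paths: Optimal Profit with Congestion $1+\delta$ for Bounded Treewidth and Vertex Capacities in a Constant Range

Claude

*Autonomous unpublished manuscript*

## Abstract

In the unsplittable flow problem every task has two terminals, a demand, and a profit. We look for a most profitable set of tasks that can be routed, each along a single path, within the capacities of a network. If all demands are large, dynamic programming often solves the problem. Grandoni, Mömke, and Wiese [SODA 2022] extended such a dynamic program to small tasks by storing a random sketch of them, and they expected sketching to help in other settings where large objects alone are tractable. A PTAS has since been found for paths. However, already for binary trees with uniform capacities the best ratio known to us is $2+\varepsilon$.

We give a deterministic algorithm for directed or undirected graphs of treewidth $k$ with vertex capacities and arbitrary demands. On inputs of size $N$ it runs in time $N^{O(k^4/\delta^3)}$, obtains *at least the optimal profit*, and exceeds each capacity by at most $\delta$ times the largest capacity. For bounded treewidth and capacities in a constant range, this gives optimal profit with congestion $1+\delta$ in polynomial time, and a PTAS for congestion minimization. The same holds for edge capacities if the degree is bounded as well. Unless P = NP, the optimal-profit result fails without the extra capacity, without the constant range, for edge capacities with unbounded degree, and on every minor-closed class of unbounded treewidth.

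Our main tool is a deterministic sketch, derived from the q-digest for quantiles. For fixed $k$ and $\delta$, it describes all tasks crossing a separator with $O(\log N)$ bits in total.

## 1 Introduction

In the *unsplittable flow* problem we are given a directed or undirected graph $G$ with a capacity $u(v)>0$ on each vertex, and $n$ tasks. Task $i$ has terminals $s_i\ne t_i$, a demand $d(i)>0$, and a profit $w(i)>0$. A *solution* selects some tasks and an $s_i$–$t_i$ path for each of them. The *load* of a vertex is the total demand of the selected paths that contain it. The *congestion* is the largest ratio of load to capacity, and a solution is *feasible* if its congestion is at most 1. Edge capacities are defined in the same way.

We write opt for the maximum profit of a feasible solution, $u_{\max}$ and $u_{\min}$ for the extreme capacities, and $N$ for the input size. In *congestion minimization* all tasks must be routed, with congestion as small as possible.

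The best understood case is unsplittable flow on a path (UFP). There, tasks with small demands can be handled by LP-rounding [CMS07], and tasks with large demands by a dynamic program (DP) [AGLW14]. The better of the two solutions is $(2+\varepsilon)$-approximate. To improve on this, one must treat both kinds of tasks together, although a DP cannot list the many small tasks that cross an edge.

Grandoni, Mömke, Wiese, and Zhou [GMWZ18] reached the ratio $5/3+\varepsilon$ by reserving *boxes* of capacity for the small tasks. Grandoni, Mömke, and Wiese [GMW22a] reached $1.269+\varepsilon$ by letting the DP remember a random sample of the small tasks. They developed their method for capacities in a constant range and with $(1+\delta)$ resource augmentation, and suggested that sketching could apply to other problems whose large objects admit a DP. Later they found a PTAS for UFP [GMW22b].

Graphs of bounded treewidth are a natural test for this suggestion. With uniform vertex capacities, only constantly many large tasks cross each separator, so the standard DP for vertex-disjoint paths applies (see, e.g., [EMPR16]). For arbitrary demands much less is known.

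- For bounded-degree trees with uniform edge capacities, Bar-Yehuda, Beder, Cohen, and Rawitz [BBCR09] gave a randomized $(2+\varepsilon)$-approximation. We know of no approximation scheme for this case, even with resource augmentation.
- For congestion minimization, there is a PTAS on rings [Kha97]. There are also approximation schemes for assigning temporary tasks to a fixed number of machines [ARSW02, Hwa26], which amounts to routing on parallel paths.
- In outerplanar graphs, a feasible fractional flow can be made unsplittable while exceeding edge capacities by at most twice the largest demand [AS26] (see also [AK25]). This does not give an approximation scheme when some demands are large.

Two features of paths are missing in these graphs. First, the tasks crossing an edge of a path have a monotone load profile on either side, which can be approximated by a step function. In a tree they may spread into many branches. Second, once there are cycles, the routes have to be chosen too.

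### 1.1 Our Contribution

We show that on graphs of bounded treewidth, large and small tasks can be combined with no loss of profit if the capacities are slightly increased.

**THEOREM 1.** *There is a deterministic algorithm that, given $\delta\in(0,1]$ and a vertex-capacitated instance whose underlying undirected graph has treewidth at most $k\ge1$, computes in time $N^{O(k^4/\delta^3)}$ a solution of profit at least* opt *in which every vertex $v$ has load at most $u(v)+\delta u_{\max}$.*

No assumption is made on the demands or the profits.

**COROLLARY 2.** *Consider instances in which the treewidth and the ratio $u_{\max}/u_{\min}$ are bounded by constants. Suppose that the capacities are on the vertices, or that they are on the edges and the degree is bounded by a constant. Then:*

1. *for every fixed $\delta>0$, a solution with profit at least* opt *and congestion at most $1+\delta$ can be computed in polynomial time;*
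2. *congestion minimization admits a PTAS.*

Part 2 uses no resource augmentation, and it extends the PTAS for ring loading to all these networks. For minor-closed classes we obtain a precise form of the principle that large tasks are the only obstacle.

**COROLLARY 3.** *Assume* P ≠ NP, *and let $\mathcal G$ be a minor-closed class of undirected graphs. For instances on $\mathcal G$ with uniform vertex capacities, the following are equivalent:*

- (a) *$\mathcal G$ has bounded treewidth;*
- (b) *for every fixed $\delta>0$, profit at least* opt *with congestion at most $1+\delta$ can be achieved in polynomial time;*
- (c) *congestion minimization admits a PTAS;*
- (d) *the vertex-disjoint paths problem, with the number of pairs part of the input, is in* P.

The remaining hypotheses of Corollary 2(1) are needed even to approximate the profit.

**PROPOSITION 4.** *There is an $\varepsilon_0>0$ such that it is NP-hard to obtain profit $(1-\varepsilon_0)\mathrm{opt}$ in each of the following settings:*

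1. *congestion at most 1, on trees of maximum degree 3 with uniform vertex or edge capacities;*
2. *congestion below $4/3$, on trees of maximum degree 3 with arbitrary vertex or edge capacities;*
3. *congestion below $4/3$, on stars with uniform edge capacities.*

Moreover, the exponent in Theorem 1 must depend on $k$ unless FPT = W[1]. Indeed, with $\delta=1/2$ the algorithm solves maximum vertex-disjoint paths, which is W[1]-hard in the treewidth [EMPR16].

The proof of Theorem 1 rests on two ideas.

**A Deterministic Sketch.** Fix $k$ and $\delta$, let $u_{\max}=1$, and decompose the graph along a binary tree of depth $O(\log N)$. Suppose first that all demands are at least $\tau=\Theta(1/\log N)$. Then $O(\log N)$ tasks cross each separator. Naming their terminals takes $\Theta(\log^2N)$ bits, which is too much for a polynomial-size table.

We record only a node of the decomposition that contains the terminal, which we call its *anchor*. To let the task leave its terminal, we reserve its demand in the entire subgraph below the anchor. Each node may absorb $\tau$ units of such reservations, and anchors are placed as high as this rule permits. Thus each vertex is charged only $O(\tau\log N)$. At the same time, the anchors relevant to a separator lie in a *connected* subtree with $O(\log N)$ nodes, so $O(\log N)$ bits describe all of them.

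This rule is adapted from the q-digest of Shrivastava, Buragohain, Agrawal, and Suri [SBAS04]. We use the eager version of Gupta, Singhal, and Wu [GSW24], who observed that connectivity makes the encoding short. Spending an error of order $1/\log N$ per level of a balanced decomposition goes back at least to [ARSW02]. In contrast to a random sample, our sketch never underestimates a load, so the DP cannot profit from its errors. It replaces the game of [GMW22a], whose exact value we do not determine.

**Bundling the Smallest Tasks.** Demands below $\tau$ can be treated fractionally and rounded at the end. However, we cannot afford a precise counter for them at every anchor. We show that near their terminals these tasks can be gathered into bundles of size exactly $\tau$, using little extra capacity, even in directed graphs. The bundles are sketched like the other tasks. Away from the terminals only a bounded number of precise counters is needed.

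Section 2 describes this structure and Section 3 gives the algorithm. The two corollaries and Proposition 4 are proved in Appendix A.

### 1.2 Preliminaries

Scale so that $u_{\max}=1$, and discard tasks of demand greater than 1. Replace each undirected edge by two opposite arcs. Split each vertex $v$ into an arc $(v^-,v^+)$ of capacity $u(v)$, so that the old arcs enter $v^-$ and leave $v^+$. Give each task $i$ a private source with an arc to $s_i^-$, and a private sink with an arc from $t_i^+$. From now on $s_i$ and $t_i$ denote these private vertices. All arcs other than the arcs $(v^-,v^+)$ get capacity 1.

We obtain an equivalent arc-capacitated instance on a digraph $H$ of treewidth $O(k)$. Let $E$ be its arc set and $m=|E|\ge n$. In a feasible solution, every vertex of $H$ has load at most 1.

**The decomposition.** A tree decomposition of $H$ of width $O(k)$ can be found in time $m^{O(k)}$ [ACP87]. Any tree decomposition of width $r$ can be turned in polynomial time into a rooted binary one of width at most $3r+2$ and depth $O(\log m)$ [BH98]. Assign each arc to a bag containing both its ends, and attach the arcs of each bag to it by a balanced binary tree. Then remove subtrees without arcs, split nodes with three children, and suppress nodes with one child.

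The result is a rooted binary tree whose leaves are the arcs of $H$. We call its elements *nodes*, and write $a\preceq b$ if $a$ lies in the subtree rooted at $b$ (possibly $a=b$). Let $E_a$ be the set of arcs below $a$. Let $\partial a$ be the set of vertices incident both with an arc in $E_a$ and with an arc outside $E_a$. Each set $\partial a$ is contained in a bag. Hence there are positive integers $\kappa=O(k)$ and $D=O(\log m)$ such that $|\partial a|\le\kappa$ for all $a$, and every root-to-leaf path has at most $D$ nodes. Note that $D\ge\ln m$.

**OBSERVATION 5.** *Suppose that $p\in\partial z$ is incident with an arc of $E_a$, and that $z$ is not a proper descendant of $a$. Then $p\in\partial a$.*

*Proof.* Either $E_a\subseteq E_z$ or $E_a\cap E_z=\emptyset$. Since $p$ is incident with arcs both inside and outside $E_z$, it is incident with an arc outside $E_a$. ∎

**Large and small tasks.** Define
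$$\eta=\frac1{\lceil 8/\delta\rceil},\qquad \tau=\frac{\eta^2}{\kappa D},\qquad \iota=\frac{\eta\tau}{m},\qquad \hat u(e)=u(e)+3\eta .$$
A task is *large* if $d(i)>\tau$, and *small* otherwise. We round each large demand up to a multiple of $\eta\tau$, and each small demand up to a multiple of $\iota$. Small demands remain at most $\tau$. From now on $d(i)$ is the rounded demand, and it suffices to bound loads with respect to it.

Fix an optimal solution OPT of the unrounded instance, with simple paths $P(i)$. Rounding raises a load $\ell\le1$ to at most $(1+\eta)\ell+m\iota\le\ell+2\eta$. Therefore
$$\text{in OPT, each arc } e \text{ has load at most } u(e)+2\eta, \text{ and each vertex has load at most } 2. \tag{1.1}$$

The *home* of a task is the lowest common ancestor of its two private arcs. It is an internal node.

## 2 A Boxed Solution with Small Sketches

In this section we modify OPT so that it can be described with few bits at every node. The construction is used only in the analysis.

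Consider $i\in\mathrm{OPT}$, and let $b$ be the child of its home that contains the first arc of $P(i)$. The *source leg* of $i$ is the longest initial segment of $P(i)$ inside $E_b$. We call $b$ the *base* of this leg. Its last vertex lies in $\partial b$ and is called its *portal*.

Symmetrically, the *sink leg* is the longest final segment of $P(i)$ inside the other child. That child is its base, and its first vertex is its portal. The two legs are nonempty and arc-disjoint. The part of $P(i)$ between them, which may be empty, is the *middle* of $i$. A middle may use arcs anywhere in $H$. The *size* of each of the three parts is $d(i)$.

### 2.1 Bundling the Small Tasks

**LEMMA 6.** *Consider a family of nonempty simple paths in a digraph, each with a demand, that all end in a vertex $p$. For a vertex or arc $y$, let $f(y)$ be the total demand of the paths containing $y$. Then there are nonempty simple paths $Q_1,\dots,Q_r$ (possibly $r=0$) in the same digraph, all ending in $p$, such that:*

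1. *each vertex or arc $y$ lies on at most $f(y)/\tau+1$ of them;*
2. *all demands can be sent simultaneously and splittably from their start vertices to $p$, if every arc has capacity $\tau$ and, for each $j$, we add an arc of capacity $\tau$ from the first vertex of $Q_j$ to $p$.*

*Proof.* Add up the paths to a flow into $p$ and cancel all cycles. Decompose the resulting acyclic flow into weighted paths. Process the vertices $v\ne p$ in topological order. If the paths through $v$ that have not yet been stopped have total weight $\mu$, then *stop* a weight of $\tau\lfloor\mu/\tau\rfloor$ of them at $v$, splitting a path if necessary.

Less than $\tau$ units continue from each vertex. Hence the initial parts of the stopped paths, together with the paths that are never stopped, put load less than $\tau$ on every arc.

The final parts of the stopped paths form an acyclic flow $g$ into $p$. All its supplies are multiples of $\tau$, and $g(y)\le f(y)$ for every vertex and arc $y$. By integrality of flows with vertex and arc capacities, there is an integral flow that has the same supplies as $g/\tau$ and sends at most $\lceil g(y)/\tau\rceil$ units through each $y$. Decompose it into unit paths $Q_1,\dots,Q_r$. This gives property 1. The added arcs leaving a vertex $v$ have total capacity equal to the weight stopped at $v$, which gives property 2. ∎

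For each non-root node $b$ and each $p\in\partial b$, apply Lemma 6 inside $E_b$ to the source legs of small tasks with base $b$ and portal $p$. Do the same for the sink legs, with all directions reversed. This makes at most $2\kappa$ applications per node. We call the resulting paths *bundles*. A bundle has size $\tau$, base $b$, and portal $p$.

A *strand* is a bundle or a leg of a large task. Its size is at least $\tau$ and is a multiple of $\eta\tau$. Its *tip* is its arc at the end opposite to the portal.

**LEMMA 7.** *Let $a$ be a node, and consider the strands whose base $b$ satisfies $a\preceq b$. Those that contain a given vertex have total size at most $5$. Those that contain an arc of $E_a$ have total size at most $5\kappa$.*

*Proof.* Each task has two legs, so by (1.1) the legs through a vertex have total size at most 4. At most $D$ bases are considered. By Lemma 6, bundling therefore adds at most $2\kappa D\tau\le1$.

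Now suppose that one of these strands contains an arc of $E_a$. If it also has an arc outside $E_a$, then it contains a vertex of $\partial a$. Otherwise its portal is in $\partial a$ by Observation 5. The second claim thus follows from the first. ∎

### 2.2 Placing the Boxes

**DEFINITION 8.** *A* box *$(\sigma,z)$ consists of a size $\sigma>0$ and a node $z$. It* covers *the arcs of $E_z$, and it reserves $\sigma$ units of capacity on each of them.*

We choose an *anchor* for each strand as follows. Initially all nodes are unmarked. Process the strands by nondecreasing depth of their bases. For a strand of size $\sigma$, walk down the tree from its base to its tip, and mark the first $\lceil\sigma/\tau\rceil$ unmarked nodes on the way. The last of them is the anchor. If there are fewer unmarked nodes, mark all of them and let the tip be the anchor. In both cases, all nodes from the base to the anchor are marked afterwards.

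For a node $a$, consider the strands whose anchor $z$ and base $b$ satisfy $z\preceq a\preceq b$. Let $Z_a$ consist of $a$ and all nodes on the tree paths from $a$ to these anchors. The next lemma is the core of the proof.

**LEMMA 9.** *The anchors have the following properties.*

1. *For every node $a$, the strands anchored at proper ancestors of $a$ have total size at most $D\tau$.*
2. *For every node $a$, we have $|Z_a|\le1+10\kappa/\tau$.*

*Proof.* A strand of size $\sigma$ whose anchor is not a leaf has marked $\lceil\sigma/\tau\rceil$ nodes, all at or above its anchor. The node $a$ has at most $D$ ancestors, and no node is marked twice. This proves the first claim.

For the second claim, let $y$ lie between $a$ and the anchor of a strand $Q$ as in the definition of $Z_a$. Then $y$ was marked by a strand $Q'$ that is $Q$ itself or was processed earlier. The base of $Q'$ lies at or above $y$. Its depth is at most that of the base of $Q$, and hence at most that of $a$. So it lies at or above $a$. Moreover, the tip of $Q'$ is in $E_y\subseteq E_a$.

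By Lemma 7, all such strands $Q'$ have total size at most $5\kappa$. A strand of size $\sigma\ge\tau$ marks at most $2\sigma/\tau$ nodes. Hence there are at most $10\kappa/\tau$ such nodes $y$. ∎

Consider a strand of size $\sigma$ with anchor $z$. Remove from it the longest segment that contains the tip and lies in $E_z$, and create the box $(\sigma,z)$ in its place. The rest of the strand, if nonempty, is called a *stem*. One end of the stem is the portal, and the other end lies in $\partial z$. The stem and the box inherit the size and the base of the strand.

Finally, for each non-root node $b$ we create a *collecting box* $(2\kappa\tau,b)$ with base $b$. It provides the arc capacities required by Lemma 6(2) for all applications at $b$.

**LEMMA 10.** *For every arc $e$, the stems and middles containing $e$ and the boxes covering $e$ have total size at most $\hat u(e)$.*

*Proof.* The legs and middles containing $e$ have total size at most $u(e)+2\eta$. Only the at most $D$ nodes above or equal to $e$ can be the base of a strand containing $e$. Hence bundling adds at most $2\kappa D\tau$, and so do the collecting boxes.

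A strand anchored at the leaf $e$ loses the arc $e$ and creates a box of the same size, so it adds nothing. By Lemma 9, the boxes of the strands anchored above $e$ add at most $D\tau$. The total increase is at most $5\kappa D\tau=5\eta^2\le\eta$. ∎

## 3 The Dynamic Program

In Section 3.1 we define the DP and bound its running time. In Section 3.2 we show that its value is at least opt. In Section 3.3 we turn its output into a solution.

### 3.1 Sketches and How to Combine Them

A *pipe* $(\sigma,p,q)$ consists of a size $\sigma>0$ and two distinct vertices. It stands for a connection that carries $\sigma$ units from $p$ to $q$ along a single route. An *item* is a box or a pipe.

A state at a node $a$ lists three things: the boxes reserved inside $E_a$, the pipes that $E_a$ must provide to the rest of the graph, and the pipes that it may borrow from the rest of the graph.

**DEFINITION 11.** *A* sketch *at a node $a$ is a triple $S=(B,I,O)$, where $B$ is a multiset of boxes and $I,O$ are multisets of pipes. We require that there is a subtree $Z$ with root $a$ and at most $1+10\kappa/\tau$ nodes such that:*

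1. *every box $(\sigma,z)\in B$ has $z\in Z$;*
2. *every pipe in $I$ has one end in $\partial a$ and the other in $\partial z$ for some $z\in Z$, and every pipe in $O$ has both ends in $\partial a$;*
3. *every size is a multiple of $\eta\tau$, except that a pipe with both ends in $\partial a$ may have size $\iota$;*
4. *the total size of all items is at most $13\kappa$.*

Deleting items from a sketch yields a sketch.

**LEMMA 12.** *Each node has $m^{O(k^4/\delta^3)}$ sketches, and they can be enumerated in this time.*

*Proof.* Let $K=1+10\kappa/\tau$. A subtree with root $a$ is described by two bits per node, which say which children are present. So there are at most $4^K$ choices for $Z$. Fix one of them.

If we ignore sizes, there are $R\le4\kappa^2K$ kinds of items, where pipes in $I$ and pipes in $O$ count as different kinds. Set aside the pipes of size $\iota$, and measure the other sizes in units of $\eta\tau$. They are then positive integers with sum at most $M=13\kappa/(\eta\tau)$.

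The multisets of such items, counted by total size, have generating function $\prod_{j\ge1}(1-\xi^j)^{-R}$. Evaluating it at $\xi=1/2$ shows that the number of multisets of total size at most $M$ is at most
$$2^M\prod_{j\ge1}(1-2^{-j})^{-R}\le2^M4^R .$$
The pipes of size $\iota$ are described by at most $2\kappa^2$ counters, each at most $13\kappa/\iota$.

We have $K,R,M=O(\kappa^4D/\eta^3)$ and $1/\iota=m\kappa D/\eta^3$. Since $D=O(\log m)$, the bound follows. Listing these choices enumerates the sketches. ∎

Items can be used in two ways.

- A *$\sigma$-chain* from $p$ to $q$ is a sequence of items of size $\sigma$, together with vertices $p=p_0,p_1,\dots,p_r=q$. Its $j$-th item is either the pipe $(\sigma,p_{j-1},p_j)$, or a box $(\sigma,z)$ such that $E_z$ contains a path from $p_{j-1}$ to $p_j$.
- The *network* of a multiset of items has an arc from $p$ to $q$ of capacity $\sigma$ for each pipe $(\sigma,p,q)$. It also contains each arc $e\in E$, with capacity equal to the total size of the boxes covering $e$.

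We now define a value $F(a,S)$ for each node $a$ and each sketch $S=(B,I,O)$ at $a$.

**Leaves.** Let $a$ be the arc $e$. We set $F(a,S)=0$ if every pipe in $I$ goes from the tail of $e$ to its head, and the items in $B$ and $I$ have total size at most $\hat u(e)$. Otherwise $F(a,S)=-\infty$.

**Internal nodes.** Let $a$ have children $b$ and $c$, with sketches $S_b=(B_b,I_b,O_b)$ and $S_c=(B_c,I_c,O_c)$. Obtain $B^\downarrow$ from $B$ by replacing each box $(\sigma,a)$ by the two boxes $(\sigma,b)$ and $(\sigma,c)$. We require that $B^\downarrow\subseteq B_b\uplus B_c$. The *pool* is then the multiset
$$I_b\ \uplus\ I_c\ \uplus\ O\ \uplus\ \big((B_b\uplus B_c)\setminus B^\downarrow\big).$$
A *combination* consists of the following, where each item of the pool occurs at most once in all the chains together:

- (C1) for each pipe $(\sigma,p,q)\in I$, a $\sigma$-chain from $p$ to $q$ that uses only items of $I_b\uplus I_c$;
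- (C2) for each pipe $(\sigma,p,q)\in O_b\uplus O_c$, a $\sigma$-chain of pool items from $p$ to $q$;
- (C3) a set of large tasks with home $a$, and for each such task $i$ a $d(i)$-chain of pool items from $s_i$ to $t_i$;
- (C4) a value $x_i\in[0,1]$ for each small task $i$ with home $a$, and a feasible multicommodity flow that sends $d(i)x_i$ units from $s_i$ to $t_i$ in the network of the remaining pool items.

Its profit is the profit of the tasks in (C3), plus $\sum_i w(i)x_i$ over the tasks in (C4). Let $\mathrm{gain}(S,S_b,S_c)$ be the maximum profit of a combination. It is $-\infty$ if the requirement on $B^\downarrow$ fails or if no combination exists. Define
$$F(a,S)=\max_{S_b,S_c}\big\{F(b,S_b)+F(c,S_c)+\mathrm{gain}(S,S_b,S_c)\big\}.$$
Let $F^*$ be the value of the empty sketch at the root.

**LEMMA 13.** *All values $F(a,S)$, together with maximizing sketches and combinations, can be computed in time $N^{O(k^4/\delta^3)}$.*

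*Proof.* By Lemma 12 it suffices to compute $\mathrm{gain}(S,S_b,S_c)$ for one triple. Fix an order of the requests, that is, of the pipes in (C1) and (C2) and the large tasks with home $a$. We build their chains in this order, one item at a time. A large task may also be skipped.

A configuration records the current request, the current vertex of its chain, and the unused part of the pool. The unused part is determined by three sketches obtained from $S,S_b,S_c$ by deleting items. Hence there are $m^{O(k^4/\delta^3)}$ configurations.

Each step uses up an item or passes to the next request, so the configurations form a DAG. After the last request, the best choice in (C4) is the optimum of a linear program that depends only on the unused items. The gain is therefore found by a longest path computation. ∎

### 3.2 No Profit Is Lost

**LEMMA 14.** *It holds that $F^*\ge\mathrm{opt}$.*

*Proof.* We use the boxes, stems, and middles of Section 2. The middle of a small task $i$ is regarded as $d(i)/\iota$ copies of size $\iota$. The home of a middle is the home of its task. A nonempty segment from $p$ to $q$ of a stem or middle of size $\sigma$ is represented by the pipe $(\sigma,p,q)$.

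For each node $a$ we define $S_a=(B_a,I_a,O_a)$ as follows.

- Consider each box $(\sigma,z)$ whose base lies at or above $a$. If $z\preceq a$, put $(\sigma,z)$ into $B_a$. If $z$ is a proper ancestor of $a$, put $(\sigma,a)$ into $B_a$.
- Consider each stem whose base lies at or above $a$, and each middle whose home is not in the subtree of $a$. Put its maximal segments inside $E_a$ into $I_a$.
- Consider each middle whose home is in the subtree of $a$. Put its maximal segments outside $E_a$ into $O_a$.

*The triple $S_a$ is a sketch.* Take $Z=Z_a$, which is small enough by Lemma 9. Condition 1 holds by the definition of $Z_a$.

For condition 2, consider an end of one of the segments. If it is an inner vertex of its stem or middle, then it lies in $\partial a$ by maximality. Three cases remain.

- It is a portal, and the segment is in $I_a$. The base of the corresponding leg or strand is not a proper descendant of $a$, so the portal lies in $\partial a$ by Observation 5.
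- It is a portal, and the segment is in $O_a$. The adjacent leg lies in $E_a$, so the portal lies in $\partial a$.
- It is the end of a stem opposite to the portal. Then it lies in $\partial z$, where $z$ is the anchor. If $z\preceq a$, then $z\in Z_a$. Otherwise the vertex lies in $\partial a$ by Observation 5.

The last case applies to at most one end of a segment, and never to a segment of a middle. This proves conditions 2 and 3.

For condition 4, note that the segments taken from one stem or middle are vertex-disjoint, and each contains a vertex of $\partial a$. By Lemma 7 and (1.1), the pipes thus have total size at most $(5+2)\kappa$. The boxes of strands anchored in the subtree of $a$ contribute at most $5\kappa$, by Lemma 7. By Lemma 9, the other boxes of $B_a$ contribute at most $D\tau+2\kappa D\tau\le1$. The total is at most $13\kappa$.

*Root and leaves.* The sketch at the root is empty. For every leaf $e$, Lemma 10 gives $F(e,S_e)=0$.

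*Internal nodes.* Let $a$ have children $b$ and $c$. We claim that $\mathrm{gain}(S_a,S_b,S_c)$ is at least the profit of the tasks of OPT with home $a$. The lemma then follows by summing over all $a$.

By construction, $B_b\uplus B_c$ consists of $B_a^\downarrow$ and the boxes with base $b$ or $c$. So the latter are exactly the boxes in the pool. A stem or middle that contributes to one of the three sketches is of one of the following types.

1. It is a stem with base at or above $a$, or a middle with home outside the subtree of $a$. Each of its maximal segments in $E_a$ is a concatenation of its maximal segments in $E_b$ and in $E_c$. These concatenations give all chains for (C1).
2. It is a middle with home in the subtree of $b$, or symmetrically of $c$. Each of its maximal segments outside $E_b$ is a concatenation of its maximal segments in $E_c$ and outside $E_a$. These are in $I_c$ and $O_a$, and they give all chains for (C2).
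3. It is a middle with home $a$, or a stem with base $b$ or $c$. Its pipes lie in $I_b\uplus I_c\uplus O_a$ and form a chain from its first vertex to its last.

No pipe is used twice here. For a strand with base $b$ or $c$, its box and the pipe of its stem (if any) form a chain between the two ends of the strand. Hence every large task of OPT with home $a$ obtains a chain from its two legs and its middle. This gives (C3).

The unused items include the chains of the bundles with base $b$ or $c$, and the collecting boxes of $b$ and $c$. By Lemma 6(2), these carry the full demand of every small task of OPT with home $a$ from its source to its first portal, and from its second portal to its sink. The $d(i)/\iota$ chains of its middle are also unused, and they carry its demand between the two portals. So (C4) can be satisfied with $x_i=1$ for all these tasks. ∎

### 3.3 From the Table to a Solution

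A *mixed routing* of a set of tasks assigns to each task $i$ a value $x_i\in[0,1]$ and an $s_i$–$t_i$ flow of value $d(i)x_i$. For a large task we require that $x_i\in\{0,1\}$ and that the flow follows a single walk. A walk loads an arc once per traversal. The profit of a mixed routing is $\sum_iw(i)x_i$.

**LEMMA 15.** *From the DP table we can compute a mixed routing in $H$ of profit $F^*$ in which each arc $e$ has load at most $\hat u(e)$.*

*Proof.* We prove the following by induction. Let $S=(B,I,O)$ be a sketch at $a$ with $F(a,S)>-\infty$. Then there exist

- for each pipe $(\sigma,p,q)\in I$, a walk from $p$ to $q$ in $E_a$ carrying $\sigma$ units, and
- a mixed routing of profit $F(a,S)$ for the tasks with home in the subtree of $a$, which uses $E_a$ and the pipes of $O$ as arcs,

with two properties. Each pipe of $O$ carries at most its size. For each $e\in E_a$, the load of the walks and of the routing on $e$, plus the total size of the boxes of $B$ covering $e$, is at most $\hat u(e)$.

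For a leaf this is the definition of $F$. For an internal node, take maximizing sketches $S_b,S_c$ and a best combination, and apply the induction hypothesis to both children.

Expand every chain into a walk. A pipe of $I_b\uplus I_c$ is replaced by its walk, a box $(\sigma,z)$ is replaced by a simple path in $E_z$, and a pipe of $O$ is kept as an arc. We use the four parts of the combination as follows.

- The walks from (C1) lie in $E_a$, and they serve the pipes of $I$.
- The flow that the children's routings send through a pipe of $O_b\uplus O_c$ is redirected along the walk from (C2). This keeps every large task on a single walk.
- The tasks in (C3) follow their walks.
- The flows in (C4) are added, again with each pipe of $I_b\uplus I_c$ replaced by its walk.

The resulting routing has profit $F(a,S)$. Every pipe of the pool now carries at most its size. Every box of the pool accounts for at most its size on each arc that it covers.

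Consider $e\in E_b$; the case $e\in E_c$ is symmetric. The walks of $I_b$ load $e$ by no more than they did in the induction hypothesis for $b$. The load sent through pool boxes, plus the sizes of the boxes of $B$ covering $e$, is at most the total size of the boxes of $B_b$ covering $e$. The only other load on $e$ is the one that the routing of $b$ already placed there. So the bound $\hat u(e)$ is preserved.

At the root the sketch is empty, and the lemma follows. ∎

It remains to round the small tasks without losing profit. We combine pessimistic estimators [Rag88] with pipage rounding [AS04], in the manner of [HO14].

**LEMMA 16.** *Consider a mixed routing of the small tasks with load $L_e$ on each arc $e$. In polynomial time we can select and unsplittably route a set of small tasks of at least the same profit, such that each arc $e$ has load at most $(1+\eta)(L_e+\eta)+\tau$.*

*Proof.* Ignore the tasks with $x_i=0$. Decompose each remaining flow into paths and drop its cycles. This gives a distribution over $s_i$–$t_i$ paths for each task $i$. Let $\pi_{i,e}$ be the probability that its path uses $e$, so that $\sum_id(i)x_i\pi_{i,e}\le L_e$. Define
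$$\Pi_e=\prod_i\Big(1+\frac{\eta\, d(i)}{\tau}\,x_i\pi_{i,e}\Big),\qquad \Phi=\sum_{e\in E}\frac{\Pi_e}{\Pi_e^0},$$
where $\Pi^0_e\le\exp(\eta L_e/\tau)$ is the initial value of $\Pi_e$. Initially $\Phi=m$. We modify $x$ and $\pi$ without increasing $\Phi$.

Suppose that $x_i$ and $x_j$ are both fractional. Replacing them by $x_i+\theta/w(i)$ and $x_j-\theta/w(j)$ preserves the profit. Each $\Pi_e$ is then a polynomial in $\theta$ of degree at most 2, with a nonpositive coefficient of $\theta^2$. So $\Phi$ is concave in $\theta$. We can therefore move to one end of the range in which both values stay in $[0,1]$ without increasing $\Phi$. This makes one of the two values integral.

Repeat until at most one task $i_0$ is fractional, and set $x_{i_0}=0$. Next consider the tasks with $x_i=1$ one at a time. The function $\Phi$ is affine in the vector $(\pi_{i,e})_{e\in E}$. Hence we can fix one of the paths of $i$ without increasing $\Phi$.

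Let $\ell_e$ be the resulting load on $e$. Since $d(i)\le\tau$, we have $1+\eta d(i)/\tau\ge(1+\eta)^{d(i)/\tau}$. Therefore
$$(1+\eta)^{\ell_e/\tau}\le\Pi_e\le m\exp(\eta L_e/\tau).$$
Using $\ln(1+\eta)\ge\eta/(1+\eta)$ and $\tau\ln m\le\eta^2$, we get $\ell_e\le(1+\eta)(L_e+\eta)$.

Finally, if $i_0$ exists, route it along any of its paths. This adds at most $\tau$ to each load, and the profit is now at least the original one. ∎

*Proof of Theorem 1.* By Lemmas 13, 14, and 15, we obtain in the stated time a mixed routing of profit at least opt with loads at most $\hat u(e)\le2$. Shorten the walks of the large tasks to paths, and apply Lemma 16 to the small tasks. The profit does not decrease. Since $L_e\le2$, the final load of an arc $e$ is at most
$$\hat u(e)+\eta L_e+\eta(1+\eta)+\tau\le u(e)+8\eta\le u(e)+\delta .$$
For the arcs $(v^-,v^+)$ this is the claimed bound, because we scaled to $u_{\max}=1$. ∎

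## References

[ACP87] S. Arnborg, D. G. Corneil, and A. Proskurowski. Complexity of finding embeddings in a $k$-tree. *SIAM J. Algebraic Discrete Methods*, 8, 1987.

[AGLW14] A. Anagnostopoulos, F. Grandoni, S. Leonardi, and A. Wiese. A mazing $2+\varepsilon$ approximation for unsplittable flow on a path. In *SODA*, 2014.

[AK00] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237, 2000.

[AK25] D. Alemán-Espinosa and N. Kumar. Unsplittable multicommodity flows in outerplanar graphs. arXiv:2505.13635, 2025.

[ARSW02] Y. Azar, O. Regev, J. Sgall, and G. J. Woeginger. Off-line temporary tasks assignment. *Theoretical Computer Science*, 287, 2002.

[AS04] A. A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Combinatorial Optimization*, 8, 2004.

[AS26] D. Alemán Espinosa and N. Schlomberg. Pinning on tight cuts: improved algorithm and bounds for unsplittable multicommodity flows in outerplanar graphs. arXiv:2606.04456, 2026.

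[BBCR09] R. Bar-Yehuda, M. Beder, Y. Cohen, and D. Rawitz. Resource allocation in bounded degree trees. *Algorithmica*, 54, 2009.

[BH98] H. L. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Computing*, 27, 1998.

[CMS07] C. Chekuri, M. Mydlarz, and F. B. Shepherd. Multicommodity demand flow in a tree and packing integer programs. *ACM Transactions on Algorithms*, 3, 2007.

[EMPR16] A. Ene, M. Mnich, M. Pilipczuk, and A. Risteski. On routing disjoint paths in bounded treewidth graphs. In *SWAT*, 2016. arXiv:1512.01829.

[GMW22a] F. Grandoni, T. Mömke, and A. Wiese. Unsplittable flow on a path: the game! In *SODA*, 2022.

[GMW22b] F. Grandoni, T. Mömke, and A. Wiese. A PTAS for unsplittable flow on a path. In *STOC*, 2022.

[GMWZ18] F. Grandoni, T. Mömke, A. Wiese, and H. Zhou. A $(5/3+\varepsilon)$-approximation for unsplittable flow on a path: placing small tasks into boxes. In *STOC*, 2018.

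[GSW24] M. Gupta, M. Singhal, and H. Wu. Optimal quantile estimation: beyond the comparison model. In *FOCS*, 2024. arXiv:2404.03847.

[HO14] N. J. A. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. In *SODA*, 2014.

[Hwa26] J. Hwang. An EPTAS for vector scheduling with time intervals. arXiv:2609.33493, 2026.

[Kha97] S. Khanna. A polynomial time approximation scheme for the SONET ring loading problem. *Bell Labs Technical Journal*, 2, 1997.

[Lyn75] J. F. Lynch. The equivalence of theorem proving and the interconnection problem. *ACM SIGDA Newsletter*, 5, 1975.

[Rag88] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Computer and System Sciences*, 37, 1988.

[RS86] N. Robertson and P. D. Seymour. Graph minors. V. Excluding a planar graph. *J. Combinatorial Theory, Series B*, 41, 1986.

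[SBAS04] N. Shrivastava, C. Buragohain, D. Agrawal, and S. Suri. Medians and beyond: new aggregation techniques for sensor networks. In *SenSys*, 2004.

[SV07] F. B. Shepherd and A. Vetta. The demand-matching problem. *Mathematics of Operations Research*, 32, 2007.

## A Omitted Proofs

### A.1 Proof of Corollary 2

For vertex capacities, part 1 is Theorem 1 with $\delta u_{\min}/u_{\max}$ in place of $\delta$.

Now suppose that the capacities are on the edges and that the maximum degree is $\Delta$. Subdivide each edge by a vertex with the capacity of that edge, and give each original vertex capacity $\Delta u_{\max}$. Every path through an original vertex uses an incident edge, so the feasible solutions are unchanged. The treewidth and the capacity ratio remain bounded, and the vertex case applies.

For part 2 we may assume that every task has a path. Let $d_{\max}$ be the largest demand. The optimal congestion $\lambda^*$ lies between $d_{\max}/u_{\max}$ and $nd_{\max}/u_{\min}$. Cover this range by a geometric grid with ratio $1+\varepsilon$. For each grid value $\lambda$, apply part 1 with unit profits, capacities $\lambda u$, and $\delta=\varepsilon$. Every run with $\lambda\ge\lambda^*$ routes all tasks. Hence the smallest $\lambda$ for which all tasks are routed gives congestion at most $(1+\varepsilon)^2\lambda^*$. ∎

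### A.2 Proof of Corollary 3

Corollary 2 shows that (a) implies (b), and the proof of its second part shows that (b) implies (c).

With unit demands and unit capacities, the congestion is an integer, and it equals 1 exactly when the paths are vertex-disjoint. So any approximation ratio below 2 decides the disjoint paths problem, and (c) implies (d).

Finally, a minor-closed class of unbounded treewidth contains all planar graphs [RS86], and vertex-disjoint paths is NP-complete on planar graphs [Lyn75]. Since P ≠ NP, (d) implies (a). ∎

### A.3 Proof of Proposition 4

We use a reduction in the style of the hardness proof for demand matching [SV07]. Maximum independent set is APX-hard on cubic graphs [AK00]. Let $(W,A)$ be a cubic graph, and let $\alpha\ge|W|/4$ be its independence number.

We create a *gate* of capacity 3 for each $v\in W$, and a gate of capacity 1 for each $f\in A$. There are two kinds of tasks, all of profit 1:

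- for each $v\in W$, a task of demand 3 that uses only the gate of $v$;
- for each edge $f\in A$ and each end $v$ of $f$, a task of demand 1 that uses the gates of $v$ and $f$.

Suppose that a solution respecting the gates selects the tasks of the first kind for a set $X\subseteq W$. It contains at most one task for each edge, and none for an edge inside $X$. Deleting one end of each edge inside $X$ therefore leaves an independent set whose size is at least the profit minus $|A|$. Conversely, an independent set $X$ yields profit $|A|+|X|$. So the optimum is $|A|+\alpha$. We now realize the gates in each setting.

*Setting 2.* Take a path with one vertex for each $y\in W\cup A$, and attach to that vertex a pendant path with two new vertices $y'$ and $y''$. The gate of $y$ is the edge $y'y''$ or, for vertex capacities, its two ends. Tasks of the first kind go from $v'$ to $v''$, and tasks of the second kind go from $v''$ to $f''$. All other capacities are $C=2|A|+4$, and they are never exceeded. Since loads are integers, congestion below $4/3$ implies feasibility.

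*Setting 1.* Use the same tree, and raise the capacity of each gate to $C$. For each $y$, add a *blocker* from $y'$ to $y''$ whose demand equals this increase and whose profit is 4. The other tasks at a gate have total profit at most 4. Hence any feasible solution can be changed to contain all blockers without losing profit, and the original gate capacities then apply.

*Setting 3.* Take a star with one edge of capacity 3 for each gate. Put a blocker of demand 2 and profit 4 on the gate of each $f\in A$. As above, congestion below $4/3$ implies feasibility, and all blockers may be assumed to be selected.

In each setting $\mathrm{opt}=\beta+\alpha$ for a known value $\beta\le|A|+4(|W|+|A|)\le46\alpha$. Moreover, a solution of profit $\beta+\gamma$ yields an independent set of size at least $\gamma$. So profit $(1-\varepsilon_0)\mathrm{opt}$ yields an independent set of size at least $(1-47\varepsilon_0)\alpha$, which is NP-hard to find for sufficiently small $\varepsilon_0$. ∎
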